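# The Computational Threshold of Single-Index Models with Weakly Correlated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-index model with generative exponent $k\ge3$ can be learned efficiently from about $d^{k/2}$ independent Gaussian samples in dimension $d$, and low-degree methods need that many. We find what replaces $d^{k/2}$ when the samples have a correlation matrix $K$ of bounded norm, the link is known, and the signal has a Gaussian prior. The threshold involves a single power sum of the entries of $K$. Which sum appears depends on whether the link has a nonzero Hermite component of order $k+1$.

A polylogarithmic factor above the threshold, a polynomial-time algorithm recovers the signal without knowing $K$, provided that $K$ is well conditioned and its off-diagonal entries are below a small constant. A polylogarithmic factor below it, estimators of polylogarithmic degree in noisy labels are asymptotically no better than zero. This lower bound holds for every link when the rows of $K$ are balanced. It holds without balance when the correlations are polylogarithmically small and the link is even or has that nonzero component. In particular, under dependence, neither the generative exponent nor the spectrum of the design determines the threshold.

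## 0 Introduction

In a single-index model, the label of a sample $x_i\in\mathbb R^d$ depends only on the projection $\langle x_i,\theta\rangle$, and the task is to find $\theta$. It is the simplest regression problem in which a feature must be learned. For i.i.d. Gaussian samples its difficulty is well understood. About $d$ samples contain enough information, but efficient algorithms appear to need about $d^{k/2}$. Here the generative exponent $k\ge3$ is the index of the first nonzero term in a sequence $\lambda_1,\lambda_2,\dots$ determined by the link [DPLB24].

Samples are often dependent. Luo [Luo24] modeled dependence by right-rotationally invariant designs, which include autocorrelated Gaussian rows. For ridge and minimum norm regression, the risk then depends on the design through its singular values. The last chapter of that thesis turns to a nonlinear model, but with independent rows. This leaves open which property of the dependence governs a nonlinear problem.

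We answer this question for single-index models with weakly correlated Gaussian samples. Let $K$ be the $n\times n$ correlation matrix of the samples, and set $S_t=\sum_{i\ne j}K_{ij}^{2t}$. Up to polylogarithmic factors, the boundary between efficient recovery and low-degree hardness is given by the condition

$$
n\gg d^{k/2}\qquad\text{or}\qquad
\begin{cases}
n\,(S_k/d)^{k-2}\gg d&\text{if }\lambda_{k+1}>0,\\
S_{k-1}\gg d&\text{if }\lambda_{k+1}=0.
\end{cases}
$$

The algorithm requires $K$ to be well conditioned, with small off-diagonal entries. The lower bound requires bounded $\|K\|$ and label noise. It also requires either balanced rows, or polylogarithmically small correlations together with a link that is even or has $\lambda_{k+1}>0$. Like other low-degree bounds, it is evidence of computational hardness and does not rule out all polynomial-time algorithms.

The threshold has three consequences, which we make precise in Section 2.2.

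1. Two links with the same generative exponent can have polynomially different thresholds on the same design.
2. When $\lambda_{k+1}>0$, as few as $d^{0.51}$ correlated pairs lower the threshold by a power of $d$. For even links, the same pairs do not lower it.
3. Two right-rotationally invariant designs with identical singular values can have thresholds $d$ and $d^{k/2}$, up to polylogarithmic factors.

Chapter 1 reviews earlier work. Chapter 2 states the theorems and works out examples. Chapter 3 analyzes the algorithm, and Chapter 4 proves the lower bound. Three auxiliary lemmas are proved in Appendix A.

## 1 The i.i.d. theory

### 1.1 The generative exponent

A *link* is a Markov kernel $P(\cdot\mid z)$ from $\mathbb R$ to a standard Borel label space. Let $Z\sim\mathsf N(0,1)$ and $Y\sim P(\cdot\mid Z)$, and let $P_0$ be the law of $Y$. With $h_l$ the orthonormal Hermite polynomials, define

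$$
\zeta_l(y)=\mathbb E[h_l(Z)\mid Y=y],\qquad \lambda_l=\|\zeta_l\|_{L^2(P_0)}\le1 .
$$

The *generative exponent* is $k=\min\{l\ge1:\lambda_l>0\}$.

When $k\le2$, linearly many samples suffice for efficient weak recovery [MM19; Bar+19]. Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] introduced $k$ and proved matching upper bounds and low-degree detection lower bounds at $n\asymp d^{k/2}$. Their theory has been extended to multi-index models [DLB25] and to spherically symmetric inputs [Jos+25]. All of these works assume independent samples.

### 1.2 Dependent samples

High dimensional results for dependent rows have mostly concerned convex estimators in the proportional regime. These include risk formulas and cross-validation for ridge regression [Luo24; LLS24; AZP24] and universality for logistic regression [MHA25]. For regularized linear regression, the spectrum governs a broad class of designs [DSL23].

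The idea that dependence can make learning easier comes from Boolean problems. Bshouty et al. [Bsh+05] learn DNF formulas from a random walk. Cornacchia, Mikulincer and Mossel [CMM26] learn juntas from nearly linearly many steps of one, using a second-moment effect in consecutive samples. The same authors showed that a random shift of the inputs makes Gaussian single-index models easy [CMM25]. We know of no earlier result that locates the threshold as a function of the correlations.

We borrow several ideas. Our spectral estimator is a variant of the U-statistic of [DLB25]. The analysis of our iteration uses Gaussian conditioning, as in [Bol14]. The lower bound combines the cumulant method of Schramm and Wein [SW22] with the diagram formula for Gaussian functionals [BM83], and its class of estimators is based on coordinate degree [Kun24].

## 2 When the i.i.d. theory fails

### 2.1 Preliminaries

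Fix a known link with generative exponent $k\ge3$, and let $d\le n\le d^k$. The design $X\in\mathbb R^{n\times d}$ has independent $\mathsf N(0,K)$ columns, where $K_{ii}=1$. Each row $x_i$ is therefore standard Gaussian, and $X$ is right-rotationally invariant. The signal $\theta\sim\mathsf N(0,I_d/d)$ is independent of $X$. Given $(X,\theta)$, the labels are independent, with $y_i\sim P(\cdot\mid\langle x_i,\theta\rangle)$.

Call the link *generic* if $\lambda_{k+1}>0$, and *even* if $P(\cdot\mid z)=P(\cdot\mid -z)$. An even link has $\lambda_l=0$ for odd $l$, so it is not generic. Put $r=k$ for a generic link and $r=k-1$ otherwise. Define

$$
q=\max\Big\{d^{-1/2},\,(S_r/n)^{1/(r-1)}\Big\},\qquad \mathsf{SNR}=\frac{n\,q^{k-2}}{d}.\tag{2.1}
$$

The condition displayed in the introduction is $\mathsf{SNR}\gg1$. Throughout, $\kappa\ge1$ is a constant. Note that $\|K\|\le\kappa$ implies $\sum_jK_{ij}^2\le\kappa$ for every $i$.

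**Theorem 2.1 (Efficient recovery).** *There are constants $\rho_0=\rho_0(P,\kappa)>0$ and $C_0=C_0(k)$, and a polynomial-time algorithm that does not use $K$, with the following property. Suppose that*

$$
\kappa^{-1}I\preceq K\preceq\kappa I,\qquad \max_{i\ne j}|K_{ij}|\le\rho_0,\qquad \mathsf{SNR}\ge(\log d)^{C_0}.
$$

*Then the algorithm returns a unit vector $\hat\theta$ such that $|\langle\hat\theta,\theta\rangle|/\|\theta\|\to1$ in probability as $d\to\infty$.*

An estimator has *label degree at most $D$* if it is a sum of square-integrable functions, each depending on $X$ and on at most $D$ labels. The dependence on $X$ and on $K$ is arbitrary. This class contains all square-integrable polynomials of degree $D$ in the data, after any entrywise transformation of the labels. We consider the targets

$$
\Theta_1=\sqrt d\,\theta,\qquad \Theta_2=d\,\theta\theta^\top-I_d .
$$

The second is needed because even links leave the sign of $\theta$ undetermined. Both targets carry the Euclidean norm.

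Call $K$ *balanced* if $\max_i\sum_{j\ne i}K_{ij}^{2r}\le\kappa q^{r-1}$. This holds whenever the largest such row sum is at most $\kappa$ times the average one.

**Theorem 2.2 (Low-degree hardness).** *Suppose that $\|K\|\le\kappa$ and that $P(\cdot\mid z)\ge\delta P_0$ for all $z$. There is a constant $C_1=C_1(k)$ such that the following holds for $d\ge d_0(k,\kappa)$ and every $D\ge1$. Let $\mathcal D=(D\log d/\delta)^{C_1}$. Suppose that $\mathsf{SNR}\le1/\mathcal D$ and that one of the following holds:*

- *(a) $K$ is balanced;*
- *(b) $\max_{i\ne j}|K_{ij}|\le1/\mathcal D$, and the link is generic or even.*

*Then, for $a\in\{1,2\}$, every estimator $F$ of label degree at most $D$ satisfies*

$$
\mathbb E\|F-\Theta_a\|^2\ge\Big(1-\frac2{\log d}\Big)\mathbb E\|\Theta_a\|^2 .
$$

**Remark 1.** Any link meets the noise condition once each label is replaced, with probability $\delta$, by an independent draw from $P_0$. This changes neither $k$ nor $r$.

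**Remark 2.** A heuristic explains the two cases. An estimate with squared overlap $x$ can be turned into one with squared overlap about

$$
\big(\mathbf 1_{\{\lambda_{k+1}>0\}}S_k+S_{k-1}x+nx^{k-1}\big)/d .
$$

The middle term makes $x=0$ unstable when $S_{k-1}\gg d$. For a generic link, the first term gives a small overlap from the start, which the last term can amplify using all $n$ samples.

### 2.2 Synthetic settings

In this section $\delta$ is fixed and $D$ is polylogarithmic. We say that the threshold is $n^*$ if Theorem 2.1 applies for $n\ge n^*\operatorname{polylog}d$ and Theorem 2.2 applies for $d\le n\le n^*/\operatorname{polylog}d$.

**Autocorrelated data.** Let $K_{ij}=\rho^{|i-j|}$ with $|\rho|\le\min(\rho_0,1/2)$, as in [Luo24, Section 2.2]. With $\kappa=3$, this matrix is well conditioned and balanced, and $S_r/n\asymp\rho^{2r}$. For every noisy link the threshold is therefore

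$$
n^*=\begin{cases}\min\{d^{k/2},\ d\,|\rho|^{-2k(k-2)/(k-1)}\}&\text{if }\lambda_{k+1}>0,\\[2pt]
\min\{d^{k/2},\ d\,|\rho|^{-2(k-1)}\}&\text{if }\lambda_{k+1}=0.\end{cases}
$$

The i.i.d. rate persists up to $|\rho|\approx d^{-(r-1)/(4r)}$ and fails beyond it. For example, with $k=4$ and $\rho=d^{-1/8}$, the threshold is $d^{5/3}$ for generic links and $d^{7/4}$ for even links. Here $\|K-I\|\to0$, yet both thresholds are polynomially below $d^2$.

**A few correlated pairs.** Let $d^\beta$ disjoint pairs of samples have correlation $\rho$, where $1/2<\beta<1$, and let all other correlations vanish. Take $\rho$ to be a sufficiently small negative power of $\log d$, so that (b) applies. The threshold is $d^{1+(1-\beta)(k-2)}$ for generic links and $d^{k/2}$ for even links.

**Designs with the same spectrum.**

**Corollary 2.3.** *Let $X$ be autocorrelated as above, with a fixed $\rho\neq0$. Let $\tilde X=QX$, where $Q$ is an independent Haar orthogonal matrix. Both designs are right-rotationally invariant, and they have the same singular values. With labels generated from $X$, efficient recovery is possible from $d\operatorname{polylog}d$ samples. With labels generated from $\tilde X$, the conclusion of Theorem 2.2 holds for $d\le n\le d^{k/2}/\operatorname{polylog}d$.*

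The proof is in Section 4.4. In linear regression with isotropic Gaussian noise, these two designs are statistically equivalent.

## 3 Efficient recovery beyond i.i.d.

### 3.1 Notation and setup

Write $\ell=\log d$, $\mathcal L=\ell^{C_0}$ and $m=\lfloor d/\ell^2\rfloor$. In this chapter, $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le C\ell^{C'}y$, where $C$ depends on $(P,\kappa)$ and $C'$ only on $k$. Neither depends on $C_0$, which is chosen last. "With high probability" means with probability $1-O(\ell^{-2})$. We will intersect $O(\ell)$ such events. The entrywise product is denoted by $\circ$.

Let $T$ and $T'$ be $\operatorname{sign}\zeta_k$ and $\operatorname{sign}\zeta_{k+1}$, centered under $P_0$. We use the same letters for the vectors $(T(y_i))_i$ and $(T'(y_i))_i$.

Fix a smooth, compactly supported $\psi$ whose Hermite coefficients satisfy $\psi_l=0$ for $l<k-1$ and $\psi_{k-1}>0$. For example, divide $(-1)^{k-1}\chi^{(k-1)}$ by the Gaussian density, where $\chi\ge0$ is a bump function.

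The algorithm runs one of two procedures.

- The *spectral* procedure is used if $r=k-1$ or $n\ge\mathcal Ld^{k/2}$. It has $t=k-1$ and $J=0$.
- The *iterative* procedure is used otherwise. It has $t=k$ and $J=\lceil\log_2d\rceil+1$.

Split the columns of $X$ into blocks $X_{-t},\dots,X_J$. Each has $m$ columns, except $X_J$, which takes all remaining columns. Let $W$ be the entrywise product of the matrices $X_bX_b^\top/m$ over $b<0$, with its diagonal set to zero.

The spectral procedure returns the top eigenvector of

$$
X_0^\top AX_0,\qquad A=\operatorname{diag}(T)\,W\operatorname{diag}(T).
$$

The iterative procedure returns $v_J$, where

$$
f^0=T'\circ(WT),\qquad v_b=\frac{X_b^\top f^b}{\|X_b^\top f^b\|},\qquad f^{b+1}=T\circ\psi(X_bv_b).
$$

In both cases the output is padded with zeros to length $d$. Dependent samples cannot be split into independent batches. The columns are independent, however, so each step uses fresh coordinates.

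Let $\theta_b$ be the part of $\theta$ in block $b$. Put

$$
s=\|\theta\|,\qquad a_b=\|\theta_b\|/s,\qquad e_b=\theta_b/\|\theta_b\|,\qquad \varepsilon=\ell/\sqrt d .
$$

With high probability, $|s-1|\le\varepsilon$ and $a_b\asymp1/\ell$ for $b<J$, so that $a_J=1-o(1)$. We condition on such a $\theta$. It then suffices to estimate $e_J$.

Let $g^b=X_be_b$, and let $Z_b$ be the restriction of $X_b$ to $e_b^\perp$, written in an orthonormal basis. The vectors $g^b$ and the columns of the $Z_b$ are independent $\mathsf N(0,K)$ vectors. Moreover $X\theta=sz$ with $z=\sum_ba_bg^b$, so the labels are independent of every $Z_b$. With high probability, $\max_{i,b}|g_i^b|\le\ell$.

Finally, put $\Phi=S_t+n^2d^{-t}$. Take $\rho_0$ small enough that $q\le1$. The hypothesis $\mathsf{SNR}\ge\mathcal L$ then gives $n/d\ge\mathcal L$, and

$$
\Phi\ge\mathcal Ld\quad\text{(spectral)},\qquad \Phi\ge S_k=nq^{k-1}\ge\mathcal Ldq\quad\text{(iterative)}.\tag{3.1}
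$$

In both cases $\Phi\ge\max\{\mathcal L,\ nd^{-(k-1)/2}\}$.

### 3.2 Useful results

Let $c_l(s)$ and $c_l'(s)$ be the Hermite coefficients of the functions $x\mapsto\int T\,dP(\cdot\mid sx)$ and $x\mapsto\int T'\,dP(\cdot\mid sx)$. Write $c_l=c_l(1)$ and $c'_l=c_l'(1)$. Then $c_k=\mathbb E|\zeta_k|>0$ and $c'_{k+1}=\mathbb E|\zeta_{k+1}|$.

**Lemma 3.1.** *For $l<k$, both $c_l(s)$ and $c_l'(s)$ are $O(\varepsilon^{\lceil(k-l)/2\rceil})$. For $l\le k+1$, they differ from $c_l$ and $c_l'$ by $O(\varepsilon)$.*

**Lemma 3.2.** *Let $\mathbf g$ have rows $\mathbf g_i$ and at most $k+2$ independent $\mathsf N(0,K)$ columns. Let $U_i=U(\mathbf g_i,\upsilon_i)$ and $V_i=V(\mathbf g_i,\upsilon_i)$, where the $\upsilon_i$ are i.i.d. and independent of $\mathbf g$. Suppose that $|U|$ and $|V|$ are bounded by a fixed polynomial in $\|\mathbf g_i\|$, and put $\mu=\max(|\mathbb EU_1|,|\mathbb EV_1|)$. For every vector $w$ and every symmetric $M$ with zero diagonal,*

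$$
\operatorname{Var}(w^\top U)\le C\|w\|^2,\qquad
\operatorname{Var}(U^\top MV)+\mathbb E\|MU\|^2\le C\big(\|M\|_F^2+\mu^2n\|M\|^2\big).
$$

**Lemma 3.3.** *For $0\le u\le k$, let $Y_1,\dots,Y_u$ be independent matrices, each with $m$ or $m-1$ independent $\mathsf N(0,K)$ columns. The entrywise product $\Pi_u$ of the matrices $Y_bY_b^\top/m$ satisfies $(\mathbb E\|\Pi_u\|^2)^{1/2}\lesssim1+nd^{-u}$. The same bound holds with the diagonal removed.*

### 3.3 The pair statistic

Both procedures draw their signal from a sum over pairs of samples:

$$
\Xi=(g^0)^\top Ag^0-\operatorname{Tr}(AK)\quad\text{(spectral)},\qquad \Xi=\langle f^0,g^0\rangle\quad\text{(iterative)}.
$$

**Lemma 3.4.** *With high probability, $\Xi$ is positive and $\Phi\lesssim\Xi$. In the spectral case, $\|Ag^0\|^2\lesssim\Phi+\Phi^2/n$ with high probability. In the iterative case, $\|f^0\|^2\lesssim\Phi$ with high probability.*

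*Proof.* For $b<0$, we have $X_bX_b^\top/m=H^b+g^b(g^b)^\top/m$, where $H^b=Z_bZ_b^\top/m$. For $B\subseteq\{-t,\dots,-1\}$ with $|B|=u$, define the following.

- $M^B$ is the entrywise product of the $H^b$ over negative $b\notin B$, with its diagonal removed.
- $g^B$ is the entrywise product of the $g^b$ over $b\in B$.
- $V=T\circ g^B$.
- $U=T\circ g^0\circ g^B$ in the spectral case, and $U=T'\circ g^0\circ g^B$ in the iterative case.

Expanding $W$ gives, in the two cases,

$$
\Xi=\sum_Bm^{-u}\big(U^\top M^BU-V^\top(M^B\circ K)V\big),\qquad
\Xi=\sum_Bm^{-u}\,U^\top M^BV .
$$

The matrices $M^B$ are independent of $(U,V)$. The pair $(U_i,V_i)$ is a function of the label noise and of at most $k+2$ independent standard Gaussians. These are the $g_i^b$ with $b\in B\cup\{0\}$ and the normalized remainder of $z_i$.

Let $U^{(l)}$ and $V^{(l)}$ be the degree-$l$ Hermite components of the conditional means of $U_i$ and $V_i$, given these Gaussians. Multiplication by a polynomial of degree $j$ lowers Hermite degree by at most $j$. Lemma 3.1 therefore gives

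$$
\|U^{(l)}\|\le C\varepsilon^{\lceil(k-u-1-l)/2\rceil},\qquad
\|V^{(l)}\|\le C\varepsilon^{\lceil(k-u-l)/2\rceil},\tag{3.2}
$$

with negative exponents read as zero.

*The mean.* Fix $i\ne j$, and write $\rho=K_{ij}$ and $\bar\rho=(\rho^2+1/d)^{1/2}$. Put

$$
\gamma^B_{ij}=\mathbb EU_iU_j-\rho\,\mathbb EV_iV_j\quad\text{(spectral)},\qquad \gamma_{ij}^B=\mathbb EU_iV_j\quad\text{(iterative)}.
$$

Mehler's formula states that $\mathbb EU_iV_j=\sum_l\rho^l\langle U^{(l)},V^{(l)}\rangle$, and likewise for the other products. Combining it with (3.2) and the identity $\lceil x/2\rceil+\lceil(x-1)/2\rceil=x$ for integers $x$, we obtain

$$
|\gamma_{ij}^B|\lesssim\bar\rho^{\,t-u}.\tag{3.3}
$$

The pair $(i,j)$ contributes $\sum_Bm^{-u}((1-1/m)\rho)^{t-u}\gamma^B_{ij}$ to $\mathbb E\Xi$. The two extreme choices of $B$ give the main terms.

First let $B=\emptyset$. Write $g^0=a_0z+(1-a_0^2)^{1/2}z'$, where $z'\sim\mathsf N(0,K)$ is independent of $(z,y)$. Then $\gamma_{ij}^\emptyset$ equals $a_0^2\,\mathbb E[T_iT_j(z_iz_j-\rho)]$ in the spectral case and $a_0\,\mathbb E[T_i'z_iT_j]$ in the iterative case. By Mehler's formula, Lemma 3.1 and the recurrence $xh_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$, these expectations equal

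$$
\beta\rho^t+O(|\rho|^{t+1})+\tilde O(d^{-1/2}\bar\rho^{\,t-1}).
$$

Here $\beta=kc_k^2$ in the spectral case and $\beta=\sqrt{k+1}\,c'_{k+1}c_k$ in the iterative case, so $\beta>0$. Choose $\rho_0$ so that the second term is at most $\beta|\rho|^t/2$. Apart from the last term, the contribution to $\mathbb E\Xi$ is then at least $a_0^2\beta\rho^{2t}/4$.

Next let $u=t$. For any set $B'$ of $j$ blocks,

$$
\mathbb E\Big[T_i\prod_{b\in B'}g_i^b\Big]=\sqrt{j!}\;c_j(s)\prod_{b\in B'}a_b,
$$

and the same holds for $T'$ with $c_j'(s)$. Hence $\gamma_{ij}^B=\gamma_*+O(|\rho|)$, where $\gamma_*$ is $(\mathbb EU_1)^2$ or $\mathbb EU_1\,\mathbb EV_1$. In both cases $\gamma_*$ is positive and $1\lesssim\gamma_*$. The contribution of $\gamma_*$ is $m^{-t}\gamma_*$.

Every remaining term, including those with $0<u<t$, is

$$
\lesssim d^{-1/2}|\rho|\,\bar\rho^{\,2t-2}\lesssim d^{-1/2}|\rho|^{2t-1}+d^{1/2-t}|\rho|.
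$$

Since $\sum_{i\ne j}|K_{ij}|\le\sqrt\kappa\,n^{3/2}$, the second part sums to $O(\Phi\sqrt{d/n})$. By Hölder's inequality, the first part sums to at most

$$
S_t^{\frac{2t-2}{2t-1}}\Big(d^{1/2-t}\sum_{i\ne j}|K_{ij}|\Big)^{\frac1{2t-1}}\le C\,\Phi\,(d/n)^{\frac1{4t-2}} .
$$

Both are negligible when $C_0$ is large, because $n/d\ge\mathcal L$. Thus $\mathbb E\Xi>0$ and $\Phi\lesssim\mathbb E\Xi$.

*The fluctuations.* Let $\mu_B=\max(|\mathbb EU_1|,|\mathbb EV_1|)$, and define

$$
\mathcal E=\sum_Bd^{-2u}\,\mathbb E\big(\|M^B\|_F^2+\mu_B^2\,n\|M^B\|^2\big).
$$

We have $\mathbb E(M^B_{ij})^2\lesssim\bar\rho^{\,2(t-u)}$ and $\sum_{i\ne j}\bar\rho^{\,2t}\lesssim\Phi$. Also, (3.2) gives $\mu_B^2\lesssim d^{-(k-u-1)_+/2}$. Lemma 3.3 now yields

$$
\mathcal E\lesssim\Phi+nd^{-(k-1)/2}+n^3d^{-2t}\lesssim\Phi+n^3d^{-2t}.
$$

The last term is at most $\Phi^2/n$. When $t=k$, it is also at most $\Phi$.

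Entrywise multiplication by a correlation matrix increases neither the Frobenius nor the operator norm. Hence Lemma 3.2 gives $\mathbb E\operatorname{Var}(\Xi\mid H)\lesssim\mathcal E$, where $H=(H^b)_{b<0}$.

It remains to control $\mathbb E[\Xi\mid H]=\sum_Bm^{-u}\langle\gamma^B,M^B\rangle$. For symmetric $\Gamma$, we have $\operatorname{Var}\langle\Gamma,H^b\rangle\le2\kappa^2\|\Gamma\|_F^2/m$. The Efron–Stein inequality over the blocks and (3.3) then bound the variance of $\mathbb E[\Xi\mid H]$ by

$$
\lesssim\sum_Bd^{-2u}\sum_{i\ne j}\bar\rho^{\,2(t-u)}\lesssim\Phi .
$$

So $\operatorname{Var}\Xi\lesssim\Phi+\Phi^2/n\le2\Phi^2/\mathcal L$, and Chebyshev's inequality proves the first claim.

Finally, $\|Ag^0\|$ and $\|f^0\|$ are bounded by $2\sum_Bm^{-u}\|g^B\|_\infty\|M^BU\|$ and $2\sum_Bm^{-u}\|g^B\|_\infty\|M^BV\|$, respectively. By Lemma 3.2 and Markov's inequality, their squares are $\lesssim\mathcal E$ with high probability. ∎

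### 3.4 Proof of Theorem 2.1

**The spectral procedure.** In a basis beginning with $e_0$,

$$
X_0^\top AX_0-\operatorname{Tr}(AK)\,I=\begin{pmatrix}\Xi&(g^0)^\top AZ_0\\ Z_0^\top Ag^0&R\end{pmatrix},\qquad R=Z_0^\top AZ_0-\operatorname{Tr}(AK)\,I .
$$

The matrix $Z_0$ is independent of $(A,g^0)$. The Hanson–Wright inequality [RV13] and a $1/4$-net of the sphere give, with high probability,

$$
\|R\|\le C\big(\sqrt d\,\|A\|_F+d\|A\|\big),\qquad \|Z_0^\top Ag^0\|\le C\sqrt d\,\|Ag^0\| .
$$

We have $\mathbb E\|A\|_F^2\lesssim\Phi$, and Lemma 3.3 gives $\|A\|\lesssim1+nd^{-t}$ with high probability. By Lemma 3.4 and (3.1), the matrix above therefore differs from $\Xi\,e_0e_0^\top$ in operator norm by

$$
\lesssim\sqrt{d\Phi}+d+\Phi\sqrt{d/n}\lesssim\Phi/\sqrt{\mathcal L}.
$$

For large $C_0$ this is $o(\Xi)$. The top eigenvector is thus $\pm e_0+o(1)$.

**The iterative procedure.** Let $\mathcal F_b$ be generated by the labels, all the vectors $g^{b'}$, and the matrices $Z_{b'}$ with $b'<b$. Then $f^b$ is $\mathcal F_b$-measurable. Write $\|f\|_K^2=f^\top Kf$, and put

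$$
\sigma_b=\frac{\langle f^b,g^b\rangle}{\|f^b\|_K},\qquad \nu_b=\frac{Z_b^\top f^b}{\|f^b\|_K},\qquad
\omega_b=\langle v_b,e_b\rangle=\frac{\sigma_b}{(\sigma_b^2+\|\nu_b\|^2)^{1/2}} .
$$

Given $\mathcal F_b$, the vector $\nu_b$ is standard Gaussian. Hence $\|\nu_b\|^2\le2d$ with high probability, and then

$$
\omega_b\ge\tfrac12\min\{1,\ \sigma_b/\sqrt d\}\qquad\text{whenever }\sigma_b\ge0.\tag{3.4}
$$

*One step.* We claim that for $b<J$, with high probability on the event $\omega_b\ge0$,

$$
\langle f^{b+1},g^{b+1}\rangle=n\,a_{b+1}(a_b\omega_b)^{k-1}\big(\sqrt k\,c_k\psi_{k-1}+o(1)\big)+\tilde O\big(\sqrt n+\omega_b^{k-2}\sqrt{nd}+d\big).\tag{3.5}
$$

Drop the index $b$ from $\omega$ and $\nu$. Set $p=Kf^b/\|f^b\|_K$, so that $\|p\|^2\le\kappa$. Given $\mathcal F_b$, the matrix $Z_b-p\nu^\top$ is independent of $\nu$ and has independent $\mathsf N(0,K-pp^\top)$ columns. Let $\eta$ be an auxiliary independent standard Gaussian. Then

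$$
\xi=(Z_b-p\nu^\top)\,\nu/\|\nu\|+\eta p
$$

has law $\mathsf N(0,K)$ given $(\mathcal F_b,\nu)$. With $\bar\omega=(1-\omega^2)^{1/2}$, direct substitution gives

$$
X_bv_b=\omega g^b+\bar\omega\xi+w-\bar\omega\eta p,\qquad w=\bar\omega\|\nu\|\,p,\qquad \|w\|^2\le2\kappa d .
$$

Since $\psi$ is Lipschitz, dropping $\bar\omega\eta p$ changes $\langle f^{b+1},g^{b+1}\rangle$ by $\tilde O(\sqrt n)$. The resulting sum is a $\tilde O(\sqrt n)$-Lipschitz function of $\xi$. By Gaussian concentration, it is within $\tilde O(\sqrt n)$ of its conditional mean

$$
\sum_iT_i\,g_i^{b+1}\,\Psi(\omega g_i^b+w_i),\qquad \Psi(x)=\mathbb E\psi(x+\bar\omega Z).
$$

We next remove $w$. For $j\le k-1$, the derivative $\psi^{(j)}$ has no Hermite coefficients below degree $k-1-j$. Also,

$$
\Psi^{(j)}(\omega g)=\sum_l\omega^l(\psi^{(j)})_l\,h_l(g),\qquad |h_l(g)|\le(1+|g|)^l .
$$

It follows that $|\Psi^{(j)}(\omega g)|\lesssim\omega^{k-1-j}$ for $|g|\le\ell$. Here we use the series when $\omega(1+\ell)\le1/2$, and the boundedness of $\psi^{(j)}$ otherwise. Taylor's theorem for $|x|\le1$, and boundedness for $|x|>1$, now give

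$$
|\Psi(\omega g+x)-\Psi(\omega g)|\lesssim\omega^{k-2}|x|+x^2 .
$$

Removing $w$ therefore costs $\tilde O(\omega^{k-2}\sqrt{nd}+d)$.

What remains is $Y(\vartheta)=\sum_iT_ig_i^{b+1}\Psi(\omega g_i^b)$, viewed as a function of $\vartheta=\arcsin\omega$. For each fixed $\vartheta$, Lemma 3.2 shows that $Y(\vartheta)$ and $Y'(\vartheta)$ have variance $O(n)$. Integrating the derivative gives $\mathbb E\sup_\vartheta|Y-\mathbb EY|=O(\sqrt n)$. We may thus replace $Y$ by its mean even at the random value of $\omega$. Gaussian integration by parts in $g_i^{b+1}$ shows that this mean is

$$
n\,a_{b+1}\sum_{l\ge k-1}\sqrt{l+1}\;c_{l+1}(s)\,\psi_l\,(a_b\omega)^l .
$$

Since $a_b=o(1)$, this proves (3.5).

*Induction.* Set $\omega_*=(d/n)^{1/(2k-4)}$ and $\mathcal M=\mathcal L^{1/(4k)}$. From $\mathcal Ld\le n<\mathcal Ld^{k/2}$ we get $d^{-1/3}\le\omega_*\le1/(2\mathcal M)$ for large $d$.

By Lemma 3.4, $\sigma_0>0$ and $\Phi\lesssim\sigma_0^2$. By (3.1) and (2.1), $\Phi\ge\mathcal Ldq\ge\mathcal Ld\omega_*^2$. Thus (3.4) gives $\omega_0\ge\mathcal M\omega_*$.

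Suppose that $\omega=\omega_b\ge\mathcal M\omega_*$. The main term of (3.5) has order $n\omega^{k-1}$, up to powers of $\ell$. Relative to $n\omega^{k-1}$, the three errors are at most

$$
\frac1{\sqrt d\,\omega},\qquad \frac{\sqrt{d/n}}{\omega},\qquad \frac{d}{n\,\omega^{2k-4}} .
$$

For the third we used $k-1\le2k-4$. Each is at most $1/\mathcal M$, so the main term dominates when $C_0$ is large. Since $\|f^{b+1}\|_K\le C\sqrt n$, we conclude that $\sigma_{b+1}>0$ and

$$
\mathcal M\sqrt d\,\omega\le\sqrt d\,\omega\,(\omega/\omega_*)^{k-2}=\sqrt n\,\omega^{k-1}\lesssim\sigma_{b+1}.
$$

By (3.4), $\omega_{b+1}\ge\min\{1/2,\,2\omega_b\}$. The induction continues, and $\omega_{J-1}\ge1/2$. One more application of (3.5) gives $\sqrt n\lesssim\sigma_J$. Hence $\sigma_J/\sqrt d\to\infty$ and $\omega_J\to1$. ∎

## 4 Hardness beyond i.i.d.

### 4.1 Preliminaries

We prove a bound for fixed designs, which therefore applies conditionally to any random design. Let $\Delta=XX^\top/d-I_n$. The idea is to split the entries of $\Delta$ into a structured part and a uniformly small part.

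**Theorem 4.1.** *Let $X$ be deterministic, and suppose that $P(\cdot\mid z)\ge\delta P_0$ for all $z$. Put $\Lambda_0=(2D)^{14}/\delta$ and $\Lambda=(4\kappa\Lambda_0)^3$. Suppose that*

$$
|\Delta_{ij}|\le\sqrt{w_{ij}}+\sqrt\epsilon\qquad\text{for all }i,j,
$$

*where $\epsilon\ge1/d$ and $w$ is symmetric and nonnegative with zero diagonal. Suppose also that some $\bar q\in[\sqrt\epsilon,\,1/\Lambda]$ satisfies the following.*

1. *$\max_i\sum_jw_{ij}\le\kappa$, $\ \max_{i,j}w_{ij}\le1/\Lambda$, and $n^{-1}\sum_{i,j}w_{ij}^r\le\bar q^{\,r-1}$.*
2. *The link is generic or even, or $\max_i\sum_jw_{ij}^r\le\kappa\bar q^{\,r-1}$.*
3. *$n\epsilon\,\bar q^{\,k-2}\le\Lambda^{-k-1}$.*

*Then, for $a\in\{1,2\}$, every $F$ of label degree at most $D$ satisfies*

$$
\mathbb E\|F-\Theta_a\|^2\ge(1-\bar q^{\,a})\,\mathbb E\|\Theta_a\|^2 .
$$

We may assume that the label space is finite. Indeed, each summand of $F$ can be approximated in $L^2$ by functions of a finite partition of that space. Passing to a partition preserves the noise condition, the bounds $\lambda_l\le1$, and the vanishing of any $\lambda_l$. These are the only properties of the link that we use.

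Let $\mathcal H$ be the space of mean-zero functions in $L^2(P_0)$, and let

$$
\phi(z)=\frac{dP(\cdot\mid z)}{dP_0}-1\in\mathcal H .
$$

Its Hermite expansion is $\phi(z)=\sum_{l\ge k}\zeta_lh_l(z)$. For $\mathcal I\subseteq[n]$, put $\phi_{\mathcal I}=\bigotimes_{i\in\mathcal I}\phi(\langle x_i,\theta\rangle)$. The next lemma adapts the argument of [SW22] to general labels.

**Lemma 4.2.** *Suppose that tensors $\Gamma_{\mathcal I}$ satisfy*

$$
\mathbb E[\Theta_a\otimes\phi_{\mathcal J}]=\sum_{\mathcal I\subseteq\mathcal J}\Gamma_{\mathcal I}\otimes\mathbb E\phi_{\mathcal J\setminus\mathcal I}\qquad\text{for all }|\mathcal J|\le D.\tag{4.1}
$$

*Then every $F$ of label degree at most $D$ satisfies*

$$
\mathbb E\|F-\Theta_a\|^2\ge\mathbb E\|\Theta_a\|^2-\sum_{|\mathcal I|\le D}\delta^{-|\mathcal I|}\|\Gamma_{\mathcal I}\|^2 .
$$

*Proof.* It suffices to treat one coordinate of $F$ and $\Theta_a$. Write $F=\sum_{|\mathcal J|\le D}f_{\mathcal J}$ with $f_{\mathcal J}\in\mathcal H^{\otimes\mathcal J}$.

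For a function $f=f_0+f_1$ of one label, with $f_0$ constant and $f_1\in\mathcal H$, the noise condition gives

$$
\int f^2\,dP(\cdot\mid z)\ge\big(f_0+\langle f_1,\phi(z)\rangle\big)^2+\delta\|f_1\|^2 .
$$

This is an inequality between positive semidefinite quadratic forms, so it tensorizes over the conditionally independent labels. Applying Jensen's inequality in $\theta$, we obtain

$$
\mathbb EF^2\ge\sum_{\mathcal I}\delta^{|\mathcal I|}\|F_{\mathcal I}\|^2,\qquad F_{\mathcal I}=\sum_{\mathcal J\supseteq\mathcal I}\langle f_{\mathcal J},\mathbb E\phi_{\mathcal J\setminus\mathcal I}\rangle\in\mathcal H^{\otimes\mathcal I}.
$$

By (4.1), $\mathbb E[F\Theta_a]=\sum_{\mathcal I}\langle F_{\mathcal I},\Gamma_{\mathcal I}\rangle$. Completing the square proves the lemma. ∎

### 4.2 The diagram expansion

A *diagram* on $\mathcal I$ is a multigraph on $\mathcal I$, with loops allowed, together with $a$ labeled half-edges called *legs*. Degrees count legs once and loops twice. If the edge multiplicities are $m_{ij}$ and the legs are at $i_1,\dots,i_a$, the value of the diagram is

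$$
\prod_{i<j}\frac{\Delta_{ij}^{m_{ij}}}{m_{ij}!}\prod_i\frac{(\Delta_{ii}/2)^{m_{ii}}}{m_{ii}!}\ \bigotimes_{s=1}^a\frac{x_{i_s}}{\sqrt d}\ \otimes\ \bigotimes_{i\in\mathcal I}\sqrt{\deg(i)!}\;\zeta_{\deg(i)} .
$$

For $|\mathcal I|\le D$, the tensor $\mathbb E[\Theta_a\otimes\phi_{\mathcal I}]$ is the sum of these values. The tensor $\mathbb E\phi_{\mathcal I}$ is the corresponding sum without legs.

To see this, recall that under $\mathsf N(\mu,I+\Delta_{\mathcal I})$, the mean of $\prod_ih_{l_i}$ is $\prod_i\sqrt{l_i!}$ times the coefficient of $\prod_i\tau_i^{l_i}$ in

$$
\exp\big(\langle\mu,\tau\rangle+\tau^\top\Delta_{\mathcal I}\tau/2\big).
$$

The hypotheses give $\|\Delta_{\mathcal I}\|<1$, so the density of this law with respect to $\mathsf N(0,I)$ is square-integrable. We may therefore integrate the Hermite series of $\phi_{\mathcal I}$ term by term. Shifting $\sqrt d\,\theta$ by $u\in\mathbb R^d$ sets $\mu_i=\langle x_i,u\rangle/\sqrt d$. Differentiating $a$ times at $u=0$ inserts $\Theta_a$ on one side and $a$ legs on the other.

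By the multinomial theorem,

$$
\deg(i)!\le(D+3)^{\deg(i)}(m_{ii}!)^2\prod_{j\ne i}m_{ij}! .
$$

Since $\|x_i\|^2\le2d$, a diagram with $e$ edges has value of norm at most

$$
2(D+3)^{e+1}\prod_{\text{edges}}|\Delta_{ij}| .\tag{4.2}
$$

As $\max|\Delta_{ij}|\le2\Lambda^{-1/2}$, all the sums converge absolutely.

Values factor over connected components. Hence (4.1) holds when $\Gamma_{\mathcal I}$ is the sum over those diagrams on $\mathcal I$ in which every component contains a leg. A diagram contributes only if each of its degrees $l$ has $\lambda_l>0$. In particular, all degrees are at least $k\ge3$, so a contributing diagram has at most as many vertices as edges.

Now insert $|\Delta_{ij}|\le\sqrt{w_{ij}}+\sqrt\epsilon$ into (4.2) and expand the product. This colors each edge *strong* or *weak*, and only weak loops survive. A *pattern* $\pi$ is a contributing diagram on $\{1,\dots,v\}$, with $v\le D$, whose edges are listed and colored. Define

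$$
\operatorname{wt}(\pi)=\epsilon^{\#\{\text{weak edges}\}}\sum_{\iota:[v]\to[n]}\ \prod_{\text{strong edges }ij}w_{\iota(i)\iota(j)} .
$$

There are at most $(2D^5)^e$ patterns with $e$ edges. Apply Cauchy–Schwarz to $\Gamma_{\mathcal I}$, first over $e$ with weights $2^{-e}$ and then over patterns. Summing over $\mathcal I$ gives

$$
\sum_{|\mathcal I|\le D}\delta^{-|\mathcal I|}\|\Gamma_{\mathcal I}\|^2\le\sum_{e\ge1}2^{-e}\max_{\pi\text{ with }e\text{ edges}}\Lambda_0^e\operatorname{wt}(\pi).\tag{4.3}
$$

### 4.3 Counting clusters

A *cluster* of a pattern is a connected component of its strong edges. A single vertex may be a cluster. Its *ports* are the legs and the ends of weak edges at its vertices. Every cluster has at least one port.

For a cluster $Q$, let $\hom(Q)$ be the sum, over all maps from its vertices to $[n]$, of the product of $w$ over its strong edges.

**Lemma 4.3.** *A cluster $Q$ with $e$ strong edges and $p$ ports satisfies*

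$$
\Lambda_0^{e+p}\,\bar q^{\,p-1}\hom(Q)\le\bar q/\epsilon .
$$

*Proof.* Let $Q$ have $v$ vertices and cycle rank $c=e-v+1$. Counting degrees gives $2e+p\ge kv$, that is,

$$
2c+p\ge(k-2)v+2.\tag{4.4}
$$

This implies $e+p\le3(c+p)$. It also implies $c+p\ge k$. Indeed, if $v=1$, then $c=0$ and $p\ge k$. If $v\ge2$, then the integer $c+p$ is at least $k-1+p/2$.

We will show that

$$
\bar q^{\,p-1}\hom(Q)\le\kappa(4\kappa)^e\,n\,\bar q^{\,k-1}\Lambda^{-(c+p-k-1)_+}.\tag{4.5}
$$

This suffices, because $\kappa(4\kappa)^e\Lambda_0^{e+p}\le\Lambda^{c+p}$. The quantity in the lemma is then at most $\Lambda^{k+1}n\bar q^{\,k-1}$, which is at most $\bar q/\epsilon$ by condition 3.

If $v=1$, then $\hom(Q)=n$, and (4.5) follows from $p\ge k$ and $\bar q\le1/\Lambda$.

Suppose that $v\ge2$, and put $s_j=n^{-1}\sum_{i,i'}w_{ii'}^j$. For each map from $Q$ to $[n]$, choose an edge of largest weight and a spanning tree containing it. There are at most $4^e$ possible choices. Bound each of the $c$ edges outside the tree by the largest weight. Then sum out the leaves of the tree one at a time, each at a cost of at most $\kappa$, until only the chosen edge remains. This gives

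$$
\hom(Q)\le(4\kappa)^e\,n\,s_{c+1}.\tag{4.6}
$$

For $j\le r$, Hölder's inequality between $s_1$ and $s_r$ gives $s_j\le\kappa\bar q^{\,j-1}$. For $j>r$, condition 1 gives $s_j\le\bar q^{\,r-1}\Lambda^{-(j-r)}$. Hence

$$
\bar q^{\,p-1}s_{c+1}\le\kappa\,\bar q^{\,p-1+\min(c,r-1)}\,\Lambda^{-(c+1-r)_+}.
$$

The powers of $\bar q$ and $1/\Lambda$ on the right add up to $c+p-1$. So (4.5) follows whenever the power of $\bar q$ is at least $k-1$. Since $c+p\ge k$, the only exception is $r=k-1$ with $p=1$.

For an even link, all degrees are even, so $p$ is even and the exception cannot occur. Otherwise, condition 2 gives $\max_i\sum_jw_{ij}^{k-1}\le\kappa\bar q^{\,k-2}$. In particular, $\max w_{ij}^2\le\kappa\bar q$.

If $c\ge k$, then $s_{c+1}\le\kappa\bar q^{\,k-1}\Lambda^{-(c-k)}$, and (4.6) gives (4.5).

If $c=k-1$, then (4.4) becomes $(k-2)(v-2)\le1$, which leaves two possibilities.

- If $v=2$, the degrees are $k$ and $k+1$. Such a cluster does not occur, because $\lambda_{k+1}=0$.
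- If $k=v=3$, all degrees equal three. The cluster is then a triangle in which the edge opposite the port is doubled. By Cauchy–Schwarz,
$$
\hom(Q)=\sum_{i,j}w_{ij}^2\sum_lw_{il}w_{jl}\le ns_2\cdot\kappa\bar q\le\kappa n\bar q^{\,2},
$$
which implies (4.5). ∎

*Proof of Theorem 4.1.* Let $\pi$ have $N$ clusters, $e$ edges in total, and $e_w$ weak edges. Its clusters have $2e_w+a$ ports altogether, and $\operatorname{wt}(\pi)=\epsilon^{e_w}\prod_Q\hom(Q)$. Lemma 4.3 gives

$$
\Lambda_0^e\operatorname{wt}(\pi)\le\epsilon^{e_w}(\bar q/\epsilon)^N\,\bar q^{\,N-2e_w-a}=(\epsilon/\bar q^{\,2})^{e_w-N}\,\bar q^{\,-a}.
$$

Every component of $\pi$ contains a leg, so $e_w\ge N-a$. Since $\epsilon\le\bar q^{\,2}$, the right side is at most $(\bar q/\epsilon)^a\le(\bar qd)^a$. Now apply (4.3) and Lemma 4.2, and use $\mathbb E\|\Theta_a\|^2\ge d^a$. ∎

### 4.4 Random designs

*Proof of Theorem 2.2.* By Bernstein's inequality and $n\le d^k$, with probability at least $1-1/d$,

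$$
\max_{i,j}\big|(XX^\top/d-K)_{ij}\big|\le\sqrt\epsilon,\qquad \epsilon=C(k)\,\frac{\log d}{d},
$$

where $C(k)\ge1$. Condition on such an $X$. Take $w_{ij}=K_{ij}^2$ for $i\ne j$, and $\bar q=\max(q,\sqrt\epsilon)$. Since $n\ge d$,

$$
\bar q\le(C\log d)^{1/2}\,\mathsf{SNR}^{1/(k-2)},\qquad n\epsilon\,\bar q^{\,k-2}\le(C\log d)^{k/2}\,\mathsf{SNR}.
$$

Under (a), we also have $\max w_{ij}\le\kappa\sqrt q$. For large $d$, we have $\Lambda\le(D\log d/\delta)^{42}$. A large $C_1$ therefore ensures all hypotheses of Theorem 4.1, as well as $\bar q\le1/\log d$. Averaging over $X$ completes the proof. ∎

*Proof of Corollary 2.3.* The claim about $X$ is Theorem 2.1.

Given $Q$, the columns of $\tilde X$ are independent $\mathsf N(0,QKQ^\top)$ vectors. By polarization, each entry of $QKQ^\top-I$ is a combination of at most two centered quadratic forms in uniform unit vectors. Concentration on the sphere makes all these entries $O(\sqrt{\log n/n})$ with probability at least $1-1/d$.

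Bernstein's inequality then shows that all entries of $\tilde X\tilde X^\top/d-I$ are $O(\sqrt{\log d/d})$ with probability at least $1-2/d$. Apply Theorem 4.1 with $w=0$ and $\bar q=\sqrt\epsilon$. ∎

### 4.5 What remains

Our theorems leave a polylogarithmic gap, and the lower bound uses label noise. They do not cover correlation matrices of unbounded norm, such as the equicorrelated design of [Luo24] with fixed correlation.

For unbalanced $K$, the lower bound also omits correlations of constant size and links that are neither generic nor even. For those links, further clusters with a single port can contribute, and we do not know whether (2.1) remains the threshold.

## A Proofs

### A.1 Proof of Lemma 3.1

Let $h(x)=\int T\,dP(\cdot\mid x)$, which is bounded, and let $G(\mu,\tau)=\mathbb Eh(\mu+\sqrt\tau Z)$. The function $G$ is smooth for $\tau>0$, and

$$
c_l(s)=s^l\,\partial_\mu^lG(0,s^2)/\sqrt{l!},\qquad \partial_\tau G=\tfrac12\partial_\mu^2G .
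$$

Since $c_l=0$ for $l<k$, we have $\partial_\tau^j\partial_\mu^lG(0,1)=0$ whenever $l+2j<k$. Taylor's theorem in $\tau$ gives both claims. The same argument applies to $T'$. ∎

### A.2 Proof of Lemma 3.2

Since $K\succeq\kappa^{-1}I$, we can write $\mathbf g=\mathbf g'+\mathbf g''$ with independent Gaussian summands, where $\mathbf g'$ has i.i.d. $\mathsf N(0,1/(2\kappa))$ entries.

Given $\mathbf g''$, the pairs $(U_i,V_i)$ are independent. Their conditional means $\tilde U_i$ and $\tilde V_i$ are Gaussian convolutions evaluated at $\mathbf g_i''$. Thus the gradients of these means, and the conditional standard deviations, are bounded by $\varpi_i=C(1+\|\mathbf g_i''\|)^C$.

The Gaussian Poincaré inequality in $L^4$, together with $\|K\|\le\kappa$, gives

$$
\big\|w^\top(\tilde U-\mathbb E\tilde U)\big\|_{L^4}\le C\Big\|\sum_iw_i^2\varpi_i^2\Big\|_{L^2}^{1/2}\le C\|w\| ,\tag{A.1}
$$

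and likewise for $\tilde V$. The bound on $\operatorname{Var}(w^\top U)$ follows from the law of total variance. Applying it to the rows of $M$ bounds $\mathbb E\|MU\|^2$.

Because $M$ has zero diagonal, the conditional mean of $U^\top MV$ is $\tilde U^\top M\tilde V$. Its conditional variance is at most

$$
C\sum_i\varpi_i^2\big((M\tilde U)_i^2+(M\tilde V)_i^2\big)+C\sum_{i,j}M_{ij}^2\varpi_i^2\varpi_j^2 .
$$

By the Poincaré inequality, the variance of $\tilde U^\top M\tilde V$ is at most a constant times the expectation of the first sum. By Cauchy–Schwarz and (A.1), the whole display has expectation at most $C(\|M\|_F^2+\mu^2\|M\mathbf 1\|^2)$. Finally, $\|M\mathbf 1\|^2\le n\|M\|^2$. ∎

### A.3 Proof of Lemma 3.3

We use the following bound [Tro12, Theorem 1.5]. A centered Gaussian $n_1\times n_2$ matrix $R$ satisfies

$$
\mathbb P(\|R\|\ge x)\le(n_1+n_2)\,e^{-x^2/2\sigma^2},\qquad \sigma^2=\max\{\|\mathbb ERR^\top\|,\ \|\mathbb ER^\top R\|\}.
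$$

Let $R_0=\mathbf 1\in\mathbb R^n$. Form $R_u$ by placing side by side the matrices $m^{-1/2}\operatorname{diag}(y)R_{u-1}$, as $y$ ranges over the columns of $Y_u$. Then $\Pi_u=R_uR_u^\top$.

Given $R_{u-1}$, the matrix $R_u$ is centered Gaussian, with

$$
\mathbb ER_uR_u^\top\preceq K\circ\Pi_{u-1},\qquad \mathbb ER_u^\top R_u=m^{-1}I\otimes R_{u-1}^\top R_{u-1}.
$$

Schur's inequality gives $\|K\circ\Pi_{u-1}\|\le\kappa\max_i(\Pi_{u-1})_{ii}$. The diagonal entries are products of normalized chi-square variables, so their maximum has bounded $L^2$ norm. Therefore

$$
(\mathbb E\|\Pi_u\|^2)^{1/2}\le C\ell\,\big(1+m^{-1}(\mathbb E\|\Pi_{u-1}\|^2)^{1/2}\big).
$$

Induction from $\|\Pi_0\|=n$ proves the bound. Removing the diagonal at most doubles the norm. ∎
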